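\documentclass[reqno]{amsart}
\usepackage[margin=1.3in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\K}{\mathcal K}
\newcommand{\F}{\mathcal F}
\newcommand{\G}{\mathcal G}
\newcommand{\N}{\mathcal N}
\newcommand{\Rate}{\mathcal R}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\para}[1]{\medskip\noindent\textbf{#1.}}
\DeclareMathOperator{\Reg}{Reg}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\osc}{osc}
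\DeclareMathOperator*{\argmax}{arg\,max}

\begin{document}

\title[Sampling versus optimization]{Sampling versus Optimization in Online Non-Convex Learning with Imperfect Feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
No-regret methods for non-convex Lipschitz losses rely on one of two offline primitives: sampling from a Gibbs distribution, or minimizing a linearly perturbed sum of losses. With exact feedback, both give regret of order $\sqrt T$. We show that their power differs when the learner only receives a bounded, unbiased model of each loss. Sampling is known to give $\tilde O(\sqrt{nT})$ regret in dimension $n$. For optimization, we determine the minimax regret up to logarithmic factors, jointly in $n$, $T$, and the size and roughness of the noise. For noise of unit size and large polynomial roughness, it is $\sqrt n\,T^{3/4}$. The exponent $3/4$ cannot be lowered with $\exp(\sqrt n)$ oracle calls, even if proximal terms or trust regions are allowed. If the roughness is unrestricted, the regret is linear, even with arbitrary convex regularizers. We also obtain the optimal exponents for H\"older noise and for models that are Lipschitz in mean.
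\end{abstract}

\maketitle

\section{Introduction}

This paper is about the computational resources needed to play the following game:
\begin{enumerate}
\item At stage $t=1,\dots,T$, a learner picks a point $x_t$ of a convex body $\K\subset\R^n$ and pays $\ell_t(x_t)$, where $\ell_t$ is Lipschitz but otherwise arbitrary.
\item The learner then gains access to a random function $\hat\ell_t$, the \emph{model}, whose mean is $\ell_t$.
\end{enumerate}
Minimizing even one non-convex function is intractable, so efficient methods for this problem are stated relative to an offline oracle. Two oracles are in common use.

The first draws a point from a Gibbs distribution. It implements the Hedge algorithm on a continuum, whose regret under exact feedback is $\tilde O(\sqrt{nT})$ by the work of Krichene et al.\ \cite{KBTB15}. The second minimizes a sum of past losses plus a linear function. It was introduced in this context by Agarwal et al.\ \cite{AGH19} in order to run ``follow the perturbed leader'' (FTPL) \cite{KV05}. Suggala and Netrapalli \cite{SN20} proved that it yields regret $\operatorname{poly}(n)\sqrt T$, and Charikar et al.\ \cite{CPT26} recently made this bound adaptive to curvature. Under exact feedback, then, the two oracles achieve the same dependence on $T$.

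For inexact models, H\'eliou et al.\ \cite{HMMR20} showed that sampling retains its guarantee as long as the models are unbiased and bounded. They also pointed out that the cost of their method is concentrated in the sampling step, and they left that cost open. Since optimization is the primitive that is usually available, this raises a basic question:
\begin{quote}\centering\itshape
Under imperfect feedback, can optimization replace sampling?\\ If not, what is the best regret that it can achieve?
\end{quote}

\para{Our contributions and related work}
Suppose that the noise $\hat\ell_t-\ell_t$ is bounded by $\sigma\le1$ and is $\Lambda$-Lipschitz, where the roughness $\Lambda$ may be very large.
\begin{enumerate}
\item With polynomially many calls to the optimization oracle, and in dimension $n\gg\log T$, the minimax regret is
\begin{equation}\label{eq:rate}
\Rate=\sqrt{nT}+\min\bigl\{\Lambda\sqrt{nT},\ \sqrt{\sigma n}\,T^{3/4}(\log\Lambda)^{1/4},\ \sigma T\bigr\}
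\end{equation}
up to factors logarithmic in $T$. The upper bound needs one call per stage. The lower bound holds for all randomized learners, with oblivious losses and independent noise.
\item The exponent $3/4$ persists if the oracle accepts proximal terms or trust regions. Under the bare hypotheses of \cite{HMMR20}, no convex regularizer prevents linear regret. On the other hand, explicit \emph{oscillating} perturbations restore the $\sqrt T$ rate, with logarithmic dependence on $\Lambda$.
\item The same tools give the optimal exponent of $T$ for two further classes of models, one of which includes discontinuous losses; see Table~\ref{tab:rates}.
\end{enumerate}

\begin{table}[tbp]
\centering\small\renewcommand{\arraystretch}{1.35}
\begin{tabular}{r||l|l}
\textbf{Feedback}&\textbf{Sampling}&\textbf{Optimization}\\\hline
Exact&$T^{1/2}$ \cite{KBTB15}&$T^{1/2}$ \cite{SN20}\\
$\alpha$-H\"older noise&$T^{1/2}$ \cite{HMMR20}&$\boldsymbol{T^{(3-2\alpha)/(4-2\alpha)}}$\\
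Lipschitz in mean&$T^{1/2}$ \cite{HMMR20}&$\boldsymbol{T^{2/3}}$\\
Bounded noise, polynomial roughness&$T^{1/2}$ \cite{HMMR20}&$\boldsymbol{T^{3/4}}$\\
Bounded noise, any roughness&$T^{1/2}$ \cite{HMMR20}&$\boldsymbol{T}$\\\hline
\end{tabular}
\medskip
\caption{Optimal regret with polynomially many oracle calls, up to factors $\operatorname{poly}(n,\log T)$. For each entry in bold, this paper proves both the upper and the lower bound.}
\label{tab:rates}
\end{table}

At polynomial roughness, the gap needs both noise and changing losses. Without noise, FTPL has regret of order $\sqrt T$. If the loss does not change, so does following the empirical leader, by uniform convergence (Lemma~\ref{lem:noise}).

The closest lower bound is that of Hazan and Koren \cite{HK16}. They showed that an optimization oracle \emph{without} linear perturbations does not make learning from exponentially many experts efficient, and we borrow their idea of a succession of leaders that fail as soon as they are found. Their barrier is the one that \cite{AGH19,SN20} bypass for Lipschitz losses, so we must also hide the good actions from every linear perturbation. The exponent $3/4$ also appears in recent lower bounds for projection-free convex learning \cite{Agg26,WGKT26}. Those concern a different oracle and rely on a dimension that grows polynomially with $T$, whereas $n=O(\log T)$ suffices here.

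Our algorithm is assembled from known parts. Batched FTPL was used for piecewise continuous losses by Block et al.\ \cite{BRS23}, and nonlinear perturbations were studied by Dud\'ik et al.\ \cite{DHL20}. The main work lies in the lower bounds.

\section{Setup and preliminaries}

\subsection{The model}
We write $\norm\cdot$ for the Euclidean norm and $\ip fp$ for the mean of a function $f$ under a distribution $p$. The letters $c,C$ denote positive absolute constants, and $T\ge2$ throughout.

\begin{assumption}
The set $\K$ is a convex body in the unit ball of $\R^n$, and each $\ell_t\colon\K\to[-1,1]$ is $1$-Lipschitz.
\end{assumption}

All our lower bounds take $\K$ to be the unit ball itself. Let $\F_t$ be the history before $x_t$ and $\hat\ell_t$ are drawn. The loss $\ell_t$ is $\F_t$-measurable, so it may react to past play. The learner's regret is
\[
\Reg(T)=\max_{x\in\K}\E\sum_{t=1}^T[\ell_t(x_t)-\ell_t(x)].
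\]

\subsection{Feedback models}
Models are unbiased: $\hat\ell_t=\ell_t+z_t$, with $\E[z_t(x)\mid\F_t]=0$ for all $x$.

\begin{definition}
Let $\sigma\in(0,1]$ and $\Lambda\ge2$. The noise is \emph{$(\sigma,\Lambda)$-regular} if every $z_t$ is $\Lambda$-Lipschitz and satisfies $\norm{z_t}_\infty\le\sigma$.
\end{definition}

\begin{example}[Margin losses]\label{ex:margin}
Let $\hat\ell_t(x)=\varphi(\Lambda(\ip{a_t}x-\xi_t))$, where $\norm{a_t}\le1$, $\varphi$ clips its argument to $[0,1]$, and the threshold $\xi_t$ has conditional density at most $1$. The mean loss is $1$-Lipschitz for every $\Lambda$, while the model approaches a $0$--$1$ loss as $\Lambda\to\infty$.
\end{example}

\subsection{Oracles}
At stage $t$, the learner accesses past models through queries. A \emph{value query} at $x$ returns $(\hat\ell_s(x))_{s<t}$. An \emph{optimization query} consists of weights $w\in\R^{t-1}$, of any sign, and a regularizer $h$. It returns an exact minimizer over $\K$ of
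\[
\textstyle\sum_{s<t}w_s\hat\ell_s(x)+h(x).
\]
We distinguish three oracles by the regularizers that they accept:
\begin{enumerate}
\item The \emph{standard oracle} accepts linear $h$. This includes the queries of \cite{AGH19,SN20,CPT26}.
\item The \emph{proximal oracle} also accepts nondecreasing functions of $\norm{x-o}$, for any center $o\in\R^n$.
\item The \emph{convex oracle} accepts every convex $h$.
\end{enumerate}
Regularizers are lower semicontinuous and may take the value $+\infty$, though not on all of $\K$. A \emph{$Q$-query learner} is any randomized algorithm that makes at most $Q$ queries in total, with no other limit on its computation. Its guarantee must hold however the oracle breaks ties.

For comparison, a \emph{sampling query} returns a point with density proportional to $\exp(-\sum_sw_s\hat\ell_s)$. By \cite[Theorem~1]{HMMR20}, one such query per stage gives $\Reg(T)=O(\sqrt{nT\log T})$ whenever $\norm{z_t}_\infty\le1$. No regularity of the noise is needed.

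\section{Batched perturbed leaders}

Our algorithm splits the horizon into consecutive batches $\mathcal T_1,\mathcal T_2,\dots$ of length $B\le T$, the last of which may be shorter. Its mixed strategy is constant on each batch, so the noise partly cancels before the learner acts on it. We allow a continuous feature map $\psi\colon\K\to\R^D$. Except in Proposition~\ref{prop:waves}, we take $\psi(x)=x$, and then only the standard oracle is needed.

\begin{algorithm}[htbp]
\caption{Batched perturbed leader}\label{alg}
\begin{algorithmic}[1]
\Require batch length $B$; scale $\lambda>0$; feature map $\psi$
\State $Y_1\gets0$
\For{$k=1,2,\dots$}
\State for each $t\in\mathcal T_k$, draw $g_t\sim N(0,I_D)$ and play $x_t\in\argmax_x\{Y_k(x)+\lambda\ip{g_t}{\psi(x)}\}$
\State $Y_{k+1}\gets Y_k-\sum_{t\in\mathcal T_k}\hat\ell_t$
\EndFor
\end{algorithmic}
\end{algorithm}

Let $\omega=\E\max_x\ip g{\psi(x)}$ for a standard Gaussian $g$, so that $\omega\le\sqrt n$ if $\psi(x)=x$. In the next statement, Lipschitz constants refer to the distance $\norm{\psi(x)-\psi(x')}$.

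\begin{proposition}\label{prop:template}
Suppose that, for every batch,
\[
\textstyle\sum_{t\in\mathcal T_k}\hat\ell_t=A_k+\sum_{t\in\mathcal T_k}z_t'+e_k,
\]
where $A_k$ is $2B$-Lipschitz, $z_t'$ is $\Lambda_0$-Lipschitz and $\F_{t+1}$-measurable, and $\E[z_t'\mid\F_t]=0$. Then Algorithm~\ref{alg} with $\lambda^2=\pi T(8B+\Lambda_0^2)$ satisfies
\begin{equation}\label{eq:template}
\textstyle\Reg(T)\le11\,\omega\sqrt{T(B+\Lambda_0^2)}+2\sum_k\E\norm{e_k}_\infty.
\end{equation}
\end{proposition}

Each of our upper bounds follows from a different choice of this decomposition. All proofs are in the appendices.

\section{General regret bounds}

\subsection{The standard oracle}
Our first two theorems show that \eqref{eq:rate} is the minimax rate.

\begin{theorem}\label{thm:upper}
If the noise is $(\sigma,\Lambda)$-regular, Algorithm~\ref{alg} with suitable $B$ and $\lambda$ has $\Reg(T)\le C\Rate\,(\log T)^{1/4}$.
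\end{theorem}

\begin{theorem}\label{thm:lower}
Let $n\le T\le Q\le2^{n/20}$, $\sigma\in(0,1]$ and $\Lambda\ge2$. For every $Q$-query learner with the standard oracle, there is an instance with $(\sigma,\Lambda)$-regular noise on which
\[
\Reg(T)\ge c\,\Rate/\log Q.
\]
The losses are deterministic, and each $z_t$ is a deterministic function times an independent random sign.
\end{theorem}

\begin{corollary}
Let $\sigma=1$, $T^{1/4}\le\Lambda\le T^{O(1)}$, $T\le Q\le T^{O(1)}$ and $20\log_2Q\le n\le\sqrt T$. Then the minimax regret is $\tilde\Theta(\sqrt n\,T^{3/4})$ with the standard oracle, and $\tilde\Theta(\sqrt{nT})$ with the sampling oracle.
\end{corollary}

Some restriction on $Q$ is necessary, since $T^{O(n)}$ value queries suffice to run Hedge on a grid.

The idea of the lower bound is as follows. The good actions are narrow bumps of height $\delta$, arranged in layers that stop paying one after another. When a layer stops paying, noise is switched on over it. For about $\delta^{-2}$ stages, some of its points then look at least as good as any surviving action, whichever weights the learner uses.

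To defeat linear perturbations, each layer must also enclose the later ones. Concentric spheres at distance $\delta$ would give only $1/\delta$ layers. However, the convex hull of a $\delta$-net of a sphere misses only a shell of thickness $O(\delta^2)$, and in high dimension many such nets can be interleaved. This gives $\delta^{-2}$ layers, so the learner loses $\delta$ per stage for $\delta^{-4}$ stages.

\subsection{Stronger oracles}
A proximal term can reach points inside a convex hull, so the construction above does not apply to the proximal oracle. A second, multiscale construction shows that the exponent is nevertheless unchanged.

\begin{theorem}\label{thm:prox}
Fix an integer $K\ge1$. Let $T$ be sufficiently large in terms of $K$, and let
\[
68K\,T^{1/(2K)}\log_2Q\le n\le T\le Q.
\]
For every $Q$-query learner with the proximal oracle, there is an instance with deterministic losses and independent $(1,2T^{1/4})$-regular noise on which $\Reg(T)\ge2^{-11K}T^{3/4}$.
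\end{theorem}

Taking $n=\lceil T^{2/K}\rceil$ with $K$ large shows that no learner with $T+\exp(\sqrt n)$ queries can guarantee regret $\operatorname{poly}(n)\,T^{3/4-\varepsilon}$, for any $\varepsilon>0$. If the roughness is unrestricted, as in \cite{HMMR20}, even a fixed loss cannot be learned.

\begin{proposition}\label{prop:convex}
Let $T\le Q\le3^n/4$. For every $Q$-query learner with the convex oracle, there is an instance with $\ell_1=\dots=\ell_T$ and independent $(\sigma,8^{T+4})$-regular noise on which $\Reg(T)\ge\sigma T/16$.
\end{proposition}

These results cannot extend to all regularizers. If the oracle can add a trigonometric polynomial in each coordinate, the $\sqrt T$ rate returns.

\begin{proposition}\label{prop:waves}
Let $I=\lceil\log_2(\Lambda\sqrt n/\sigma)\rceil$. Let $\psi(x)$ consist of $x$ and the pairs $\sigma(\cos2^ix_j,\sin2^ix_j)$ for $0\le i\le I$ and $1\le j\le n$. If the noise is $(\sigma,\Lambda)$-regular, Algorithm~\ref{alg} with $B=1$ and suitable $\lambda$ has $\Reg(T)\le C(\sqrt n+\sigma nI)\sqrt T$.
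\end{proposition}

We do not know the optimal exponent for the convex oracle at polynomial roughness. It lies between $1/2$ and $3/4$.

\section{Applications to other classes of models}

H\"older noise interpolates between the exponents $1/2$ and $3/4$.

\begin{proposition}\label{prop:holder}
Fix $\alpha\in(0,1)$, and consider noise with $\norm{z_t}_\infty\le1$ and $|z_t(x)-z_t(x')|\le\norm{x-x'}^\alpha$. Put $\Rate_\alpha=\sqrt n\,T^{(3-2\alpha)/(4-2\alpha)}$.
\begin{enumerate}
\item Algorithm~\ref{alg} can be tuned so that $\Reg(T)=O_\alpha(\Rate_\alpha(\log T)^{1/4})$.
\item If $n\le T^{(1-\alpha)/(2-\alpha)}$ and $T\le Q\le2^{n/20}$, every $Q$-query learner with the standard oracle has $\Reg(T)\ge c\Rate_\alpha/\log Q$ on some instance.
\end{enumerate}
\end{proposition}

Our last class allows discontinuities. Write $\osc_Sf=\sup_{S\cap\K}f-\inf_{S\cap\K}f$. We call lower semicontinuous models $\hat\ell_t\colon\K\to[0,1]$ \emph{Lipschitz in mean} if $\E[\osc_S\hat\ell_t\mid\F_t]\le\diam S$ for every ball $S$ that meets $\K$. Example~\ref{ex:margin} has this property for all $\Lambda$, including the $0$--$1$ limit. Conditions of this type underlie the sampling-based methods of Balcan et al.\ \cite{BDV18} and the optimization-based methods of Block et al.\ \cite{BRS23}. The upper bound below follows the approach of the latter.

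\begin{proposition}\label{prop:mean}
Consider models that are Lipschitz in mean.
\begin{enumerate}
\item Algorithm~\ref{alg} can be tuned so that $\Reg(T)\le C(nT)^{2/3}(\log T)^{1/3}$.
\item If $n\le T\le Q\le2^{n/20}$, every $Q$-query learner with the standard oracle has $\Reg(T)\ge T^{2/3}/160$ on some instance.
\end{enumerate}
\end{proposition}

\appendix
\numberwithin{equation}{section}
\numberwithin{lemma}{section}

\section{Derivation of the upper bounds}

For bounded, upper semicontinuous $Y$, let $\Phi_\lambda(Y)=\E\max_x\{Y(x)+\lambda\ip g{\psi(x)}\}$, and let $p(Y)$ be the law of a measurable choice of maximizer. The map $\Phi=\Phi_\lambda$ is convex and $1$-Lipschitz in the sup norm. The next lemma combines the potential-based view of FTPL \cite{RSS12,ALST14} with the argument of Maurer's vector contraction inequality \cite{Mau16}; see \cite{TN25} for a related Gaussian comparison. We claim no novelty for it.

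\begin{lemma}\label{lem:smooth}
If $|u(x)-u(x')|\le a\norm{\psi(x)-\psi(x')}$ for all $x,x'$, then
\[
\Phi(Y+u)\le\Phi(Y)+\ip u{p(Y)}+\pi a^2\omega/(2\lambda).
\]
\end{lemma}

\begin{proof}
Fix $g$ and put $F=Y+\lambda\ip g\psi$. Let $x_\pm$ maximize $F\pm u$, let $g'$ be an independent standard Gaussian, and let $a'=a\sqrt{\pi/2}$. Restrict the maximum below to $\{x_+,x_-\}$, and use $\E|y+X|\ge\E|X|$ for symmetric $X$. This gives
\begin{align*}
2\,\E_{g'}\max(F+a'\ip{g'}\psi)
&\ge F(x_+)+F(x_-)+a\norm{\psi(x_+)-\psi(x_-)}\\
&\ge\max(F+u)+\max(F-u).
\end{align*}
Now average over $g$. With $\lambda'=(\lambda^2+a'^2)^{1/2}$, we get
\[
\Phi(Y+u)+\Phi(Y-u)\le2\Phi_{\lambda'}(Y)\le2\Phi(Y)+2(\lambda'-\lambda)\omega\le2\Phi(Y)+a'^2\omega/\lambda.
\]
To conclude, note that $\Phi(Y-u)\ge\Phi(Y)-\ip u{p(Y)}$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:template}]
Write $p_k=p(Y_k)$ and $Z_k=\sum_{t\in\mathcal T_k}z_t'$. By convexity,
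\[
\Phi(Y_{k+1})\le\tfrac12\Phi(Y_k-2A_k)+\tfrac12\Phi(Y_k-2Z_k)+\norm{e_k}_\infty.
\]
Apply Lemma~\ref{lem:smooth} once to the first term. Apply it to the second term one summand at a time; there, the linear terms have mean zero. Hence
\[
\E[\Phi(Y_{k+1})-\Phi(Y_k)]\le-\E\ip{A_k}{p_k}+(\pi\omega/\lambda)(4B^2+|\mathcal T_k|\Lambda_0^2)+\E\norm{e_k}_\infty.
\]
Since $p_k$ is determined before the batch starts, $\E\ip{A_k}{p_k}\ge\sum_{t\in\mathcal T_k}\E\ell_t(x_t)-\E\norm{e_k}_\infty$. There are at most $2T/B$ batches. Summing over them, and using $\Phi(0)=\lambda\omega$ and $\Phi(Y)\ge Y(x)$, we obtain
\[
\textstyle\Reg(T)\le\lambda\omega+\pi\omega T(8B+\Lambda_0^2)/\lambda+2\sum_k\E\norm{e_k}_\infty.
\]
The choice of $\lambda$ gives \eqref{eq:template}.
\end{proof}

\begin{lemma}\label{lem:noise}
Let $\zeta_1,\dots,\zeta_B$ be a martingale difference sequence of functions on $\K$, bounded by $\sigma$. Suppose that each varies by at most $1/T$ over distances up to $\epsilon\le1$. Then
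\[
\textstyle\E\norm{\sum_t\zeta_t}_\infty\le2\sigma\sqrt{Bn\log(3/\epsilon)}+B/T.
\]
\end{lemma}

\begin{proof}
Passing to an $\epsilon$-net of size $N\le(3/\epsilon)^n$ costs at most $B/T$. At each net point, the sum is sub-Gaussian with parameter $\sigma\sqrt B$. Its expected maximum modulus is therefore at most $\sigma\sqrt{2B\log(2N)}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Take $A_k=\sum_{t\in\mathcal T_k}\ell_t$ in Proposition~\ref{prop:template}. With $B=1$ and $z_t'=z_t$, the regret is $O(\Lambda\sqrt{nT})$. With $B=1$ and $z_t'=0$, it is $O(\sqrt{nT}+\sigma T)$. For general $B$, take $z_t'=0$ and $H=\log(3\Lambda T)$. Lemma~\ref{lem:noise} with $\epsilon=1/(\Lambda T)$ then gives
\[
\Reg(T)\le11\sqrt{nTB}+8\sigma T\sqrt{nH/B}+4.
\]
For $B=\lceil\sigma\sqrt{HT}\rceil$, this is $O(\sqrt{nT}+\sqrt{\sigma n}\,T^{3/4}H^{1/4})$. If this $B$ exceeds $T$, then $\sqrt{\sigma n}\,T^{3/4}H^{1/4}\ge T$ and the bound is trivial. Finally, $H\le C\log\Lambda\log T$.
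\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:waves}]
Let $d=\norm{x-x'}_\infty\le2$, and let $i\le I$ be maximal with $2^id\le2$. Since $2\sin(y/2)\ge0.8y$ on $[0,2]$,
\[
\norm{\psi(x)-\psi(x')}\ge0.8\sigma2^id\ge0.8\sigma\min\{1,2^Id\}\ge0.8\min\{\sigma,\Lambda\norm{x-x'}\}.
\]
Thus, relative to $\psi$, the noise is $3$-Lipschitz and the losses are $1$-Lipschitz. Moreover, $\omega\le\sqrt n+\sqrt2\,\sigma n(I+1)$. Apply Proposition~\ref{prop:template} with $z_t'=z_t$ and $e_k=0$.
\end{proof}

\section{Basic properties of layered instances}

For the lower bounds we work with payoffs $u_t=-\ell_t$ and $\hat u_t=-\hat\ell_t$. An optimization query then maximizes $f-h$, where $f=\sum_sw_s\hat u_s$. We write $q=\log_2Q$.

\para{Colors}
Let $b$ be a power of two, let $J\ge1$ be an integer, and put $\tau=Jb$. A \emph{color} is a vector in $\{\pm1\}^\tau$ formed by concatenating $J$ rows of a fixed $b\times b$ Hadamard matrix, each multiplied by a sign. There are $(2b)^J$ colors.

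\para{Layers}
A \emph{layered instance} consists of random compact sets $P_1,\dots,P_M$. Their open $\delta$-neighborhoods $U_1,\dots,U_M$ are disjoint and lie in the open unit ball. Each $P_j$ contains a finite set $D_j$ of \emph{decoys} at mutual distance at least $2\epsilon$, where $\epsilon\le\delta$. Each decoy $y$ has a color $\chi(y)$.

Time is divided into \emph{phases} $j=1,\dots,M-1$ of $\tau$ stages each. If $t$ is the $a$-th stage of phase $j$, we set
\begin{align*}
u_t(x)&=\textstyle\sum_{i>j}(\delta-\dist(x,P_i))_+,\\
\hat u_t(x)&=\textstyle u_t(x)+\xi_t\,\delta\sqrt b\sum_{y\in D_j}\chi_a(y)\,(1-\norm{x-y}/\epsilon)_+.
\end{align*}
The $\xi_t$ are random signs, independent of each other and of the layers. In each sum, the summands are nonzero on disjoint sets. Hence $u_t$ is $1$-Lipschitz, and the noise is bounded by $\delta\sqrt b$ and is $(\delta\sqrt b/\epsilon)$-Lipschitz. In phase $j$, the payoff vanishes outside $F_j=\bigcup_{i>j}U_i$.

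\begin{lemma}\label{lem:color}
Consider a query made in phase $j$, and let $W=\sum_sw_s$.
\begin{enumerate}
\item If $i>j$ and $x\in U_i$, then $f(x)=(\delta-\dist(x,P_i))W$.
\item There is a color such that every $y\in D_j$ of that color has $f(y)\ge\delta W$. If $\epsilon=\delta$ and $P_j=D_j$, then also $f(y+e)\ge(\delta-\norm e)W$ whenever $\norm e<\delta$.
\end{enumerate}
\end{lemma}

\begin{proof}
The first claim holds because no noise has yet been placed on $U_i$. For the second, Parseval's identity shows that every $v\in\R^b$ has inner product at least $\norm v\ge\norm v_1/\sqrt b$ with some signed Hadamard row. Apply this to $(w_s\xi_s)$ on each of the $J$ segments of phase $j$, with $w_s=0$ for models not yet revealed. For the resulting color, phase $j$ contributes at least $\delta\sum_{s\in\text{phase }j}|w_s|$ to $f(y)$. Each earlier stage $s$ contributes exactly $\delta w_s$. If $\epsilon=\delta$ and $P_j=D_j$, then $f(y+e)=(1-\norm e/\delta)f(y)$.
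\end{proof}

\begin{definition}
A layered instance is \emph{hidden} from an oracle if the following holds. There is a filtration $(\G_j)$ of the randomness of the layers, such that $\G_j$ determines the first $j$ layers with their decoys and colors. There are events $E_j\in\G_j$ such that $\Prob(\bigcap_{j\le M}E_j)\ge1-1/Q$ and $P_M\ne\varnothing$ on $E_M$. Finally, on $E_j$ and for all values of the signs:
\begin{enumerate}
\item[(H1)] For each fixed $x$, $\Prob(x\in F_j\mid\G_j)\le Q^{-2}$.
\item[(H2)] For each fixed query in phase $j$, $\Prob\bigl(\sup_{F_j}(f-h)>\max_{\K\setminus F_j}(f-h)\mid\G_j\bigr)\le Q^{-2}$.
\end{enumerate}
\end{definition}

\begin{lemma}\label{lem:hidden}
Suppose that the instance is hidden. Then ties can be broken so that, for every $2Q$-query learner, the following has probability at least $1-5/Q$: the set $P_M$ is nonempty, and no value query made in any phase $j$ lies in $F_j$.

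Consequently, if $Q\ge40$ and $T\le\min\{Q,(M-1)\tau\}$, every $Q$-query learner has $\Reg(T)\ge\delta T/2$ for some realization of the layers.
\end{lemma}

\begin{proof}
Condition on the signs and on the learner's randomness. Consider a \emph{simulated} run in which all queries of phase $j$ are answered after deleting the layers $i>j$ from all models, with ties broken lexicographically. In this run, the queries and answers of phase $j$ are $\G_j$-measurable.

Call a simulated value query \emph{bad} if it lies in $F_j$. Call a simulated optimization query \emph{bad} if its answer lies in $F_j$, or if the event in (H2) occurs. For any given position in the list of queries, the event that this query is made in phase $j$ belongs to $\G_j$. So, by (H1) and (H2), the probability that it is bad while $\bigcap_jE_j$ holds is at most $2Q^{-2}$. Hence, with probability at least $1-5/Q$, all $E_j$ hold and no query is bad.

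The true and simulated models agree outside $F_j$. The simulated answer to a query that is not bad is therefore a valid true answer. Let the true oracle return the simulated answer whenever it is valid. By induction, the two runs coincide on the above event. This proves the first claim.

For the second, count each action as a value query. On the above event, the learner earns $0$ and each point of $P_M$ earns $\delta T$. Off this event, the difference is at least $-\delta T$. The regret averaged over the layers is thus at least $(1-10/Q)\delta T\ge\delta T/2$.
\end{proof}

\section{Derivations for the standard oracle}

Assume $n\le T\le Q\le2^{n/20}$, which forces $n,Q\ge86$. We use the following elementary fact twice. A cap $\{v\in S^{d-1}:\norm{v-v_0}\le R\}$ with $R\le1$ projects onto a $(d-1)$-dimensional ball of radius at least $R/2$. Comparing volumes,
\begin{equation}\label{eq:cap}
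\text{every $\rho$-cover of such a cap has at least $(R/2\rho)^{d-1}$ points.}
\end{equation}

\subsection{The construction}
Write $\R^n=\R^k\times\R^{n-k}$ with $k=\lfloor n/2\rfloor$. Take $\delta$ and positive integers $M,L,m,b,J$, with $b$ a power of two, such that
\begin{equation}\label{eq:cond}
\begin{gathered}
Q^{-2}\le\delta\le1/80,\qquad M\le Q+1,\qquad L\le n/(20q),\\
3200\,\delta^2(M-1)\le L,\qquad(2b)^J\le2^{m(k-1)}.
\end{gathered}
\end{equation}
Put $\gamma=400\delta^2/L$ and $\epsilon=2^{-7-m}\sqrt\gamma<\delta$.

\para{Radii}
The layers come in groups of $L$. Write $j=g(j)L+l(j)$ with $1\le l(j)\le L$, and set
\[
r_j=\tfrac12-\gamma(j-1)-\gamma Lg(j).
\]
By \eqref{eq:cond}, we have $r_j\in[1/4,1/2]$. If $i>j$, then $r_i\le r_j-\gamma$. If $i$ is in a later group than $j$, then $r_i\le r_j-\gamma-400\delta^2$.

\para{The first factor}
Let $\N$ be a maximal $8\delta$-separated subset of $S^{k-1}$. Independently, each $y\in\N$ receives label $j$ with probability $p_j=Q^{-5l(j)}$, for $1\le j\le M$, and otherwise receives no label. Note that $\sum_jp_j\le2Q^{-4}$. Define
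\[
P_j=\{(r_jy,x^2):\ y\text{ has label }j,\ \norm{x^2}\le r_j\}.
\]
For distinct $y,y'\in\N$ and $r,r'\ge1/4$, we have $\norm{ry-r'y'}^2\ge rr'\norm{y-y'}^2\ge4\delta^2$. The sets $U_j$ are therefore disjoint. They lie in the open unit ball because $1/\sqrt2+\delta<1$.

\para{The second factor}
Take a maximal $(\sqrt\gamma/2)$-separated subset of $S^{n-k-1}$. In the cap of radius $\sqrt\gamma/8$ around each of its points, choose a maximal $8\epsilon$-separated set. By \eqref{eq:cap}, this set has at least $2^{m(k-1)}$ points, so we can color it using every color. Let $\mathcal V$ be the union of these sets. It is $8\epsilon$-separated, and each color class is a $\sqrt\gamma$-cover of the sphere.

The decoys of layer $j$ are the points $(r_jy,r_jv)$ with $y$ labeled $j$ and $v\in\mathcal V$. Each has the color of $v$, and they are $2\epsilon$-separated. The noise has Lipschitz constant at most $\delta\sqrt b/\epsilon\le7\cdot2^m\sqrt{bL}$.

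\begin{lemma}\label{lem:linear}
This instance is hidden from the standard oracle.
\end{lemma}

\begin{proof}
Let $\G_j$ reveal which points have each of the labels $1,\dots,j$. Given $\G_j$, any point has label $i>j$ with probability at most $2p_i$. The first component of a fixed $x$ is at distance less than $\delta$ from at most one segment $[1/4,1/2]\,y$ with $y\in\N$. Thus $\Prob(x\in F_j\mid\G_j)\le4Q^{-4}$, which gives (H1).

Let $\Theta$ be a $(\gamma/2)$-net of $S^{k-1}$ with $|\Theta|\le(1+4/\gamma)^k\le Q^{5k}\le e^{Q^2}$. For $\vartheta\in\Theta$, let $S_j(\vartheta)$ consist of the $2Q^2/p_j$ points of $\N$ with the largest values of $\ip\vartheta y$, with ties broken in a fixed order.

The points of $\N$ within $40\delta$ of $\vartheta$ form an $8\delta$-cover of the cap of radius $32\delta$. By \eqref{eq:cap}, there are at least $2^{k-1}$ of them. Since $2Q^2/p_j\le2^{1+7Lq}\le2^{k-1}$, it follows that
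\begin{equation}\label{eq:top}
\ip\vartheta y\ge1-800\delta^2\ge7/8\quad\text{for all }y\in S_j(\vartheta).
\end{equation}
Let $E_j$ be the event that every $S_j(\vartheta)$ contains a point with label $j$. It fails with probability at most $e^{Q^2}e^{-2Q^2}$, so $\Prob(\bigcap_jE_j)\ge1-1/Q$.

To prove (H2), fix a query with $h(x)=-\ip\theta x$ and $\theta=(\theta^1,\theta^2)$. Choose $\vartheta\in\Theta$ within $\gamma/2$ of $\theta^1/\norm{\theta^1}$, or arbitrarily if $\theta^1=0$. Given $\G_j$, the probability that $S_j(\vartheta)$ contains a label $i>j$ from the group of $j$ is at most
\[
(2Q^2/p_j)\cdot4p_jQ^{-5}\le Q^{-2}.
\]
Assume that it contains no such label. Pick $y\in S_j(\vartheta)$ with label $j$. Pick $v\in\mathcal V$, of the color given by Lemma~\ref{lem:color}, with $\ip{\theta^2}v\ge(1-\gamma/2)\norm{\theta^2}$. We claim that the decoy $x'=(r_jy,r_jv)$ satisfies
\begin{equation}\label{eq:dominate}
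\ip\theta{x'}\ge\ip\theta{\bar x}\quad\text{for all $i>j$ and all $\bar x=(r_iy',x^2)\in P_i$.}
\end{equation}

If $i$ is in the group of $j$, then $y'\notin S_j(\vartheta)$, so $\ip\vartheta{y'}\le\ip\vartheta y$. By \eqref{eq:top}, $\ip\vartheta{r_jy-r_iy'}\ge7\gamma/8$. If $i$ is in a later group, then $\ip\vartheta{r_jy}\ge r_j-400\delta^2\ge r_i+\gamma$, which gives the same inequality. Since $\norm{r_jy-r_iy'}\le1$, we get $\ip{\theta^1}{r_jy-r_iy'}\ge(3\gamma/8)\norm{\theta^1}$. In the second factor, $\ip{\theta^2}{r_jv}\ge(r_j-\gamma/4)\norm{\theta^2}\ge\ip{\theta^2}{x^2}$. This proves \eqref{eq:dominate}.

Now let $x\in U_i$ with $i>j$. Let $\bar x$ be its nearest point in $P_i$, and put $\beta=1-\norm{x-\bar x}/\delta$. By Lemma~\ref{lem:color} and \eqref{eq:dominate},
\begin{align*}
f(x)+\ip\theta x&\le\beta\,[\delta W+\ip\theta{\bar x}]+(1-\beta)[\ip\theta{\bar x}+\delta\norm\theta]\\
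&\le\beta\,[f(x')+\ip\theta{x'}]+(1-\beta)\norm\theta.
\end{align*}
Since $f$ vanishes on the unit sphere, the objective takes the value $\norm\theta$ there. The right-hand side is thus an average of two values taken outside $F_j$, and (H2) follows.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}
The term $\sqrt{nT}$ is classical and needs no noise. Place cones of radius and height $1/4$, with independent random signs at each stage, at $2^n$ points of the ball that are $1/2$-separated. Every learner has mean loss zero. The expected maximum of $2^n$ independent simple random walks at time $T\ge n$ is at least $c\sqrt{nT}$; cf.\ \cite{CBL06}. Fixing the signs gives a deterministic instance.

Let $\Rate_0$ be the minimum in \eqref{eq:rate}, and put $\delta=c_0\Rate_0/(qT)$ for a small absolute constant $c_0$. Note that $\delta\le c_0\sigma$. If $\Lambda<14$ or $\delta<Q^{-2}$, the classical bound already proves the theorem. Otherwise, choose
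\[
m=\begin{cases}1&\text{if }\Lambda<49T,\\\lfloor\tfrac12\log_2\Lambda\rfloor&\text{if }\Lambda\ge49T,\end{cases}
\qquad A=\frac{\Lambda^2}{49\cdot4^m}\ge1,\qquad L_0=\Bigl\lfloor\frac n{20q}\Bigr\rfloor.
\]
In both cases, $\log\Lambda\le Cmq$. Let $b$ be the largest power of two not exceeding $\min\{A,\sigma^2/\delta^2,T\}$, and set
\[
L=\min\{L_0,\lfloor A/b\rfloor\},\qquad J=\Bigl\lfloor\frac{m(k-1)}{\log_2(2b)}\Bigr\rfloor\ge\frac{mn}{12q},\qquad M=\Bigl\lceil\frac T{Jb}\Bigr\rceil+1.
\]
Then $\delta\sqrt b\le\sigma$ and $7\cdot2^m\sqrt{bL}\le\Lambda$, so the noise is $(\sigma,\Lambda)$-regular.

The only part of \eqref{eq:cond} left to check is $3200\delta^2(M-1)\le L$. This is clear if $M=2$, and otherwise it follows from $6400\delta^2T\le JLb$. Since $Lb\ge\frac12\min\{T,A,L_0\sigma^2/\delta^2\}$, it suffices to show
\[
12800\,\delta^2T\le J\min\{T,\ A,\ L_0\sigma^2/\delta^2\}.
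\]
For small $c_0$, each of the three inequalities holds:
\begin{enumerate}
\item The first follows from $\delta\le c_0$.
\item If $\Lambda\ge49T$, then $A\ge T$ and the second follows from the first. Otherwise, $JA\ge cn\Lambda^2/q$, while $\delta^2T\le c_0^2n\Lambda^2/q^2$.
\item For the third, $JL_0\sigma^2\ge c\sigma^2mn^2/q^2$, while $\delta^4T\le c_0^4\sigma^2n^2(\log\Lambda)/q^4$.
\end{enumerate}
Lemmas~\ref{lem:hidden} and~\ref{lem:linear} now give $\Reg(T)\ge\delta T/2=c_0\Rate_0/(2q)$. Taking the harder of the two instances completes the proof.\qed

\section{Derivations for stronger oracles}

The instance for Theorem~\ref{thm:prox} is a product of $K$ blocks at different scales. Within a block, later points are hidden because they are much sparser than the current ones. The density can only be lowered $L$ times before it must be reset. Whenever it is reset, a coarser block becomes sparser, and the advantage gained there outweighs what the reset gives away.

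Put $L=\lceil(2\sqrt T)^{1/K}\rceil\ge2$, $M=L^K$ and $d=\lceil16Lq\rceil$. Then $2\sqrt T\le M\le2^{K+1}\sqrt T$ and $Kd\le n$. Take $J=1$, and let $b\in[\sqrt T,2\sqrt T)$ be a power of two. Since $T$ is large, we may assume that $M,2b\le Q$.

\subsection{One block}
Fix $k\le K$, and let $s=s_k=(1024L)^{-k/2}$. The labels of block $k$ are the pairs $(g,l)$ with $0\le g<L^{k-1}$ and $1\le l\le L$, in lexicographic order. Let $\mathbb B_g\subset\R^d$ be the centered ball of radius $r_g=1-48s^2g\ge1/2$.

\begin{lemma}\label{lem:block}
There are disjoint random sets $C_{g,l}\subset\mathbb B_g$ of colored points, whose union is $(s/2)$-separated. They are adapted to a filtration $(\G_{g,l})$, and there are events $E_{g,l}\in\G_{g,l}$ of probability at least $1-Q^{-4}$ on which $C_{g,l}$ contains every color. On $E_{g,l}$, the following holds for each fixed $x\in\R^d$ and each fixed $h(y)=\kappa\norm y^2-\ip\theta y$ with $\kappa\ge0$. Probabilities are conditional on $\G_{g,l}$.
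\begin{enumerate}
\item[(a)] With probability at least $1-Q^{-2}$, no set with a later label comes within $s/4$ of $x$.
\item[(b)] If $g+1<L^{k-1}$, then $C_{g,l}$ has a point $y$ of each color with $h(y)\le\min_{\mathbb B_{g+1}}h+16\kappa s^2$.
\item[(c)] With probability at least $1-12Q^{-4}$, the set $C_{g,l}$ has a point $y$ of each color with $h(y)\le h(y')-\kappa s^2/(32L)$ for all $y'\in\bigcup_{l'>l}C_{g,l'}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\mu$ be the uniform distribution on the unit ball of $\R^d$. Let $\mathcal A$ be the class of intersections of two sets, each a closed ball or half-space. Its growth function satisfies $\log\Pi(N)=O(d\log N)$.

\para{Candidates}
We use the relative deviation inequalities of Vapnik and Chervonenkis \cite[Theorem~5.1]{BBL05}. They imply that, with probability at least $1/2$, the empirical measure $\mu_N$ of $N$ independent samples satisfies
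\[
|\mu_N(A)-\mu(A)|\le\sqrt{\Delta\max\{\mu(A),\mu_N(A)\}/N}\quad\text{for all }A\in\mathcal A,
\]
where $\Delta=4\log(16\,\Pi(2N))$. Taking $N=\lceil(2/s)^d\rceil$, we may thus fix a set $\N$ of $N$ \emph{candidates} with
\begin{equation}\label{eq:equi}
\tfrac12N\mu(A)-\Delta\le|\N\cap A|\le2N\mu(A)+\Delta\quad\text{for all }A\in\mathcal A.
\end{equation}
Here $\Delta=O(Q^2\log Q)$, so we may assume that $\Delta+4\le Q^3$ and $\Pi(N)\le e^{Q^3}$. In particular, each ball of radius $s/2$ contains at most $Q^3$ candidates. Call two candidates \emph{neighbors} if they are within $s/2$ of each other.

\para{Labels}
Put $v_l=s^dQ^{16l}\in[s^d,(2s)^d]$ and $p_l=Q^{11}/(Nv_l)$. Since $Nv_l\ge2^d\ge Q^{32}$, we have $p_l\le Q^{-21}$. Independently, each candidate receives a uniformly random color and at most one label, with label $(g,l)$ having probability $p_l$. A candidate is thus labeled with probability at most $Q^{-20}$.

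Let $C_{g,l}$ consist of the candidates in $\mathbb B_g$ that have label $(g,l)$ and no other neighbor with an earlier or equal label. The union of these sets is $(s/2)$-separated. Let $\G_{g,l}$ reveal all colors, and which candidates have each label up to $(g,l)$. This conditioning at most doubles the probability of any later label, which proves (a).

Let $E_{g,l}$ be the event that every $A\in\mathcal A$ with $A\subset\mathbb B_g$ and $\mu(A)\ge v_l$ contains a point of $C_{g,l}$ of each color. By \eqref{eq:equi}, such a set contains at least $Nv_l/4$ candidates. Among them, we can greedily choose at least $Nv_l/(4Q^6)$ with disjoint neighborhoods. Each of these, independently, has label $(g,l)$, a prescribed color, and no other labeled neighbor with probability at least $p_l/(2Q)$. A union bound over the colors and the traces of $\mathcal A$ on $\N$ gives
\[
\Prob(E_{g,l}\text{ fails})\le Q\,e^{Q^3}e^{-Q^4/8}\le Q^{-4}.
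\]

\para{Proof of (b)}
Let $y_0$ minimize $h$ on $\mathbb B_{g+1}$, and write $y_0=\norm{y_0}e$ with $\norm e=1$. Put $R=4s$ and
\[
S=\{v:\ \norm v\le R,\ |\ip ve|\le R^2\}.
\]
For $v\in S$, we have $\norm{y_0+v}^2\le r_{g+1}^2+3R^2\le r_g^2$. The set $S$ is symmetric, and it contains the ball of radius $R$ contracted by a factor $R$ along $e$. On at least half of $S$ we have $\ip{\nabla h(y_0)}v\le0$, and hence $h(y_0+v)\le h(y_0)+\kappa R^2$. Therefore
\[
\mu\bigl(\mathbb B_g\cap\{h\le h(y_0)+16\kappa s^2\}\bigr)\ge R^{d+1}/2\ge(2s)^d\ge v_l,
\]
where we used $2^d\ge1/s$. The claim follows from the definition of $E_{g,l}$.

\para{Proof of (c)}
We may assume that $h$ is not constant. Let $y_0$ now minimize $h$ on $\mathbb B_g$, and put $A(a)=\mathbb B_g\cap\{h\le h(y_0)+a\}$. Choose $a$ with $\mu(A(a))=v_l$. Since $h(y)\ge h(y_0)+\kappa\norm{y-y_0}^2$ on $\mathbb B_g$ and $v_l\ge s^d$, we have $a\ge\kappa s^2$.

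Put $\eta=1/(32L)$. By convexity, $A((1+\eta)a)$ lies in the dilate of $A(a)$ about $y_0$ by the factor $1+\eta$. Its measure is thus at most $e^{\eta d}v_l\le Qv_l$, and it contains at most $3NQv_l$ candidates. The probability that one of them has a label $(g,l')$ with $l'>l$ is at most
\[
3NQv_l\cdot4p_lQ^{-16}=12Q^{-4}.
\]
If none does, any point of $C_{g,l}\cap A(a)$ satisfies the claimed inequality. This set contains every color.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:prox}}
Take the $K$ blocks independently. Index the layers by $j\in\{1,\dots,L\}^K$ in lexicographic order. The prefix $(j_1,\dots,j_k)$ defines a label $(g,l)$ of block $k$: here $g$ is the rank of $(j_1,\dots,j_{k-1})$, counted from $0$, and $l=j_k$. Denote the corresponding set by $C^k_j$, and put
\[
P_j=D_j=\frac1{2\sqrt K}\,\bigl(C^1_j\times\dots\times C^K_j\times\{0\}\bigr)\subset\R^n,\qquad\epsilon=\delta=\frac{s_K}{8\sqrt K}.
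\]
Each point inherits the color of its $K$-th component. Different layers have different labels in block $K$. Hence all the points of all the layers are $2\delta$-separated, and they have norm at most $1/2$. Moreover,
\[
2\sqrt T\le\delta^{-2}=64K\cdot1024^KM\le2^{19K}\sqrt T.
\]
The noise is therefore bounded by $\delta\sqrt b\le1$, and its Lipschitz constant is at most $\sqrt b\le2T^{1/4}$.

We now check that the instance is hidden. Let $\G_j$ and $E_j$ be the join and the intersection of the corresponding objects in the $K$ blocks. Then $\Prob(\bigcap_jE_j)\ge1-KQ^{-3}\ge1-1/Q$. Property (H1) follows from Lemma~\ref{lem:block}(a) in block $K$.

For (H2), first consider $h_0(x)=\kappa\norm x^2-\ip\theta x$ with $\kappa\ge0$. Up to rescaling $\kappa$ and $\theta$, this is a sum over the blocks of functions of the same form, with a common $\kappa$. Given $\G_j$ and on $E_j$, conclusion (c) holds in all blocks with probability at least $1-12KQ^{-4}\ge1-Q^{-2}$. Assume that it does, and fix the color given by Lemma~\ref{lem:color}.

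Let $y\in P_i$ with $i>j$, and let $k$ be the first position at which $i$ and $j$ differ. We construct a point $y'\in P_j$ of the required color:
\begin{enumerate}
\item In the blocks before $k$, the two layers use the same set, and we keep the component of $y$.
\item In block $k$, we use (c). This lowers $h_0$ by at least $\kappa s_k^2/(32L)$.
\item In each block $k'>k$, layer $i$ has a strictly larger index $g$ than layer $j$, and we use (b). This raises $h_0$ by at most $16\kappa s_{k'}^2$.
\end{enumerate}
Since $16\sum_{k'>k}s_{k'}^2\le32s_k^2/(1024L)=s_k^2/(32L)$, we obtain $h_0(y')\le h_0(y)$.

It remains to pass from $y$ to a point $x=y+e$ with $\norm e<\delta$. By Lemma~\ref{lem:color}, every $x'$ with $\norm{x'-y'}=\norm e$ has $f(x')\ge f(x)$. If the regularizer $h$ is linear, take $h_0=h$ and $x'=y'+e$.

If $h$ is a nondecreasing function of $\norm{x-o}$, take $h_0=\norm{\cdot-o}^2-\norm o^2$, so that $\norm{y'-o}\le\norm{y-o}$. Let $x'$ be a point nearest to $o$ among those at distance $\norm e$ from $y'$. Then $\norm{x'-o}=\bigl|\norm{y'-o}-\norm e\bigr|$. On the other hand,
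\begin{align*}
\norm{x-o}&\ge\norm{y-o}-\norm e\ge\norm{y'-o}-\norm e,\\
\norm{x-o}&\ge\norm{x-y'}-\norm{y'-o}\ge\norm e-\norm{y'-o},
\end{align*}
where the last step uses $\norm{y-y'}\ge2\delta$. Hence $\norm{x'-o}\le\norm{x-o}$.

In both cases, $x'\in U_j$ and $(f-h)(x')\ge(f-h)(x)$. This proves (H2), and Lemma~\ref{lem:hidden} gives $\Reg(T)\ge\delta T/2\ge2^{-11K}T^{3/4}$.\qed

\subsection{Proof of Proposition~\ref{prop:convex}}
Let $\varphi\colon\R\to[-1,1]$ be $1$-periodic and $8$-Lipschitz, equal to $1$ on $[0,1/4]$ and to $-1$ on $[1/2,3/4]$. Draw $y$ uniformly from the ball of radius $3/4$, and put $v(x)=(1/8-\norm{x-y})_+$. With independent random signs $\xi_t$, define
\[
u_t=\sigma v,\qquad\hat u_t(x)=\sigma\bigl[v(x)+(1-v(x))\,\xi_t\,\varphi(8^{t+2}\norm x^2)\bigr].
\]
The noise is $(\sigma,8^{T+4})$-regular, and $|\hat u_t|\le\sigma$. In particular, $f\le\sigma\norm w_1$ everywhere.

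Along any segment of length $1/8$, the values of $\norm x^2$ fill an interval of length at least $1/256=2\cdot8^{-3}$. An interval of length $2\cdot8^{-t-2}$ contains one of length $2\cdot8^{-t-3}$ on which $\varphi(8^{t+2}\,\cdot)$ equals any prescribed sign. By induction, every such segment realizes all $2^T$ sign patterns.

Given a query, fix a minimizer $o$ of $h$ on $\K$, and suppose that $\norm{o-y}\ge1/4$. Then $v$ vanishes on the ball $S$ of radius $1/8$ around $o$. For any $x\notin S$, the segment $[o,x]\cap S$ contains a point $x'$ with $f(x')=\sigma\norm w_1$. By convexity, $h(x')\le h(x)$. The oracle may therefore return the lexicographically first maximizer in $S\cap\K$, which does not depend on $y$.

Consider the run with $v\equiv0$ and this tie-breaking rule. It is independent of $y$, and it produces at most $2Q$ points: the minimizers $o$, the value queries and the actions. Each is within $1/4$ of $y$ with probability at most $3^{-n}$. So, with probability at least $1/2$, the true run coincides with this one and the learner earns nothing. The point $y$ earns $\sigma/8$ at each stage, which is the maximum possible. Averaging over $y$ proves the claim.\qed

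\section{Derivations for the applications}

\begin{proof}[Proof of Proposition~\ref{prop:holder}]
Put $r=T^{-1/(4-2\alpha)}$, so that $\Rate_\alpha=r^{\alpha-1}\sqrt{nT}=\sqrt{r^\alpha n}\,T^{3/4}$.

For the upper bound, let $\tilde z_t(x)=\min_{x'}\{z_t(x')+r^{\alpha-1}\norm{x-x'}\}$. This function is $r^{\alpha-1}$-Lipschitz, and $0\le z_t-\tilde z_t\le r^\alpha$. Take $z_t'=\tilde z_t-\E[\tilde z_t\mid\F_t]$, so that $\Lambda_0=2r^{\alpha-1}$. The remainder $z_t-z_t'$ is centered and bounded by $r^\alpha$. It varies by at most $1/T$ over distances up to $(3T^2)^{-1/\alpha}$. By Proposition~\ref{prop:template} and Lemma~\ref{lem:noise},
\[
\Reg(T)=O_\alpha\bigl(\sqrt{nTB}+r^{\alpha-1}\sqrt{nT}+r^\alpha T\sqrt{n\log(T)/B}\bigr).
\]
Now choose $B=\lceil r^\alpha\sqrt{T\log T}\rceil$.

For the lower bound, take $\sigma=r^\alpha/2$ and $\Lambda=r^{\alpha-1}=r\sqrt T$. The hypothesis on $n$ gives $\Lambda\ge\sqrt n\ge2$ and $\sigma T\ge\Rate_\alpha/2$, so $\Rate\ge c\Rate_\alpha$. Since $\min\{r^\alpha,r^{\alpha-1}d\}\le d^\alpha$ for all $d\ge0$, every $(\sigma,\Lambda)$-regular noise is $\alpha$-H\"older. Apply Theorem~\ref{thm:lower}.
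\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:mean}]
For the upper bound, fix a batch and a $(1/T)$-net of $\K$ of size at most $(3T)^n$. For net points $y,y'$, let $S$ be the ball of diameter $\norm{y-y'}+2/T$ centered at their midpoint, and put
\[
\textstyle X_{y,y'}=\sum_{t\in\mathcal T_k}\osc_S\hat\ell_t-2B\diam S.
\]
Since $e^a\le1+2a$ on $[0,1]$, iterated conditioning gives $\E e^{X_{y,y'}}\le1$. Hence $X=\max_{y,y'}X_{y,y'}$ satisfies $\E X\le2n\log(3T)$.

Any two points $x,x'\in\K$ lie in one of these balls with $\diam S\le\norm{x-x'}+4/T$. The batch sum $G=\sum_{t\in\mathcal T_k}\hat\ell_t$ therefore satisfies
\[
|G(x)-G(x')|\le2B\norm{x-x'}+8+X.
\]
It follows that $A_k(x)=\inf_{x'}\{G(x')+2B\norm{x-x'}\}$ is $2B$-Lipschitz and within $8+X$ of $G$. Proposition~\ref{prop:template} gives $\Reg(T)=O(\sqrt{nTB}+(T/B)\,n\log T)$. Take $B=\lceil(nT\log^2T)^{1/3}\rceil$; if this exceeds $T$, the claim is trivial.

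For the lower bound, let $\delta=T^{-1/3}/80$ and $M=\lceil8\delta T\rceil+1$. Then \eqref{eq:cond} holds with $L=m=b=J=1$. Each phase is a single stage, so a query in phase $j$ involves no model from that phase. The inequality $f(y)\ge\delta W$ of Lemma~\ref{lem:color} thus remains true if the noise is deleted, and so do Lemmas~\ref{lem:hidden} and~\ref{lem:linear}. Let $u^{(j)}$ be the payoff of phase $j$ in this noiseless instance, with $u^{(j)}=0$ for $j\ge M$.

Let $\beta_t$ be independent Bernoulli variables with mean $\delta$. Put $j_t=1+\sum_{s<t}\beta_s$, and define
\[
\ell_t=1-u^{(j_t)},\qquad\hat\ell_t=1-\beta_t\,u^{(j_t)}/\delta.
\]
These models are unbiased, take values in $[0,1]$, and are Lipschitz in mean. By Markov's inequality, $j_T\le M-1$ with probability at least $7/8$.

Given the $\beta_t$, a query at stage $t$ amounts to a query in phase $j_t$ of the layered instance. Count the actions as value queries and apply the first part of Lemma~\ref{lem:hidden}. With probability at least $7/8-5/Q\ge3/4$, the learner pays $\delta T$ more than a fixed point of $P_M$. Otherwise, the difference is at least $-\delta T$. For some realization of the layers, we thus have $\Reg(T)\ge\delta T/2=T^{2/3}/160$.
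\end{proof}

\end{document}
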